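\documentclass[12pt,a4paper,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Truncating a Mixture of Exponentials with Bounded Hazards: Adaptive Confidence Intervals for the Latent Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A duration is recorded only if it ends within a fixed study period, and the size $n$ of the latent sample is unknown. If all units share one Exponential hazard and births are Uniform, the hazard and $n$ can be estimated with relative error $n^{-1/2}$. We drop both assumptions. Individual hazards follow an arbitrary distribution $Q$ on a known interval $[\varepsilon,1/\varepsilon]$. Birthdates are independent of durations and have an unknown density between known positive bounds. We construct confidence intervals for $n$ and for the mean hazard that keep their level uniformly over this model, once $n$ exceeds a constant. Their relative length is bounded by an explicit expression in $n$ and the orthogonal polynomials of $Q$. At every $Q$ whose support keeps a fixed distance from $\varepsilon$ and $1/\varepsilon$, no uniformly valid interval is shorter by more than a constant factor, even one tailored to that $Q$ and to the true birth density. The order is $n^{-1/2}$ exactly when $Q$ has finite support. Thus protection against heterogeneity costs only a constant factor when the Exponential model is true. If $Q$ has a positive density on an interval, the order is $\exp\{-(c+o(1))\log n/\log\log n\}$ with an explicit $c$, which is slower than any power of $n$.
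\end{abstract}

\section{Introduction}

Many registers list only the units to which something has happened. A court announces the insolvent companies and says nothing about the solvent ones. A divorce statistic omits the marriages that last. To turn such a list into a risk, one has to reconstruct the number of units that were never listed.

Wei{\ss}bach and Wied (2022) do so for units born during $G$ years and recorded if they die during the following $s$ years. With Exponential durations and Uniform births, they estimate the hazard together with the size $n$ of the latent sample, and prove asymptotic normality for the hazard. They find that truncation raises the standard error only moderately.

No age above $G+s$ occurs in these data, so the reconstruction is an extrapolation. It rests on the premise that all units have the same hazard. The standard objection in duration analysis is unobserved heterogeneity (Vaupel et al., 1979; Heckman and Singer, 1984). It is especially serious here, because units with a small hazard leave few traces in the register. We therefore give every unit its own hazard, drawn from an unknown distribution $Q$, and ask how precisely $n$ and the mean hazard can still be determined.

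For parametric models, estimation of the size of a truncated sample goes back to Blumenthal and Marcus (1975) and Sanathanan (1977); for a recent contribution see Berchenko (2026). The design above has been extended to other birth processes, to dependent truncation and to censoring (Wei{\ss}bach and D\"orre, 2022; Toparkus and Wei{\ss}bach, 2025; Sieg et al., 2025), with parametric durations. Nonparametric theory (Efron and Petrosian, 1999; de U\~na-\'Alvarez and Van Keilegom, 2021) concerns the observable range of ages and cannot count the units beyond it. Jewell (1982) studies nonparametric mixtures of Exponentials.

The closest ideas come from the problem of unseen species. Harris (1959) derives bounds from the theory of moment spaces. Mao and Lindsay (2007) study moment lower bounds and show that upper confidence limits are not available without restrictions on small rates. Wu and Yang (2019) and Polyanskiy and Wu (2019) obtain worst-case rates by polynomial approximation and duality. Brown and Grabovsky (2024) study the deterministic extrapolation of a mixture of Exponentials to a fixed point, in the worst case and locally. Our aim is the best length of a valid interval at each individual $Q$, a benchmark used by Cai et al.\ (2013) in shape-constrained regression. In many nonparametric models, valid intervals cannot adapt to the truth at all (Low, 1997).

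Here, for hazards in a known compact subinterval of $(0,\infty)$, we find this best length up to a constant factor at every $Q$ supported away from the endpoints. It is given by formula \eqref{delta}. One procedure attains it for all $Q$ simultaneously, without a logarithmic loss, and needs only bounds on the birth density (Theorems \ref{upper} and \ref{lower}). The resulting rates run from $n^{-1/2}$ through every smaller exponent to rates slower than any power (Corollary \ref{rates}). We know of no earlier result of this precision for the size of a truncated sample under nonparametric heterogeneity.

\section{Model and Result}

We first describe the data and the quantity that measures their precision, and then construct the intervals.

\subsection{Sample Selection}

The latent sample consists of $n$ independent copies of $(\widetilde\theta,\widetilde X,\widetilde T)$. These are the hazard of a unit, its duration and its age when the study begins. The constants $G,s>0$ and $\varepsilon,\gamma\in(0,1)$ are fixed and known.
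\begin{enumerate}[label=(A\arabic*),leftmargin=1.2cm]
\item $\widetilde\theta$ has an arbitrary distribution $Q$ on $\Theta:=[a,b]$, where $a:=\varepsilon$ and $b:=1/\varepsilon$.
\item Given $\widetilde\theta=\theta$, the duration $\widetilde X$ is $Exp(\theta)$-distributed. $\widetilde T$ has a density $g$ on $[0,G]$ with $\gamma\le Gg\le1/\gamma$.
\item $\widetilde T$ is independent of $(\widetilde\theta,\widetilde X)$.
\item The pair $(\widetilde X,\widetilde T)$ is observed if and only if $\widetilde T\le\widetilde X\le\widetilde T+s$. Hazards are never observed.
\end{enumerate}
The parameter is $(n,Q,g)$. The targets are $n$ and $\bar\theta:=\int\theta\,dQ$. For a one-point $Q$ and constant $g$, these are the model and the two parameters of Wei{\ss}bach and Wied (2022).

Put $A:=G+s$ and
\[
f(x):=\int\theta e^{-\theta x}\,Q(d\theta),\qquad \lambda:=nf,\qquad \alpha(t):=\int_t^{t+s}f(x)\,dx .
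\]
For $t\in[0,G]$ we have $sae^{-bA}\le\alpha(t)\le1-e^{-bs}$, and the same bounds hold for the selection probability $\alpha:=\int\alpha(t)g(t)\,dt$. The number $M$ of observations is Binomial with parameters $n$ and $\alpha$. Given $M$, the observations $(X_i,T_i)$ are i.i.d.\ with density $f(x)g(t)/\alpha$ on $\{0\le t\le G,\ t\le x\le t+s\}$. No Poisson approximation will be needed.

We write $u\lesssim v$ if $u\le Cv$ with $C$ depending only on $(\varepsilon,\gamma,G,s)$, and $u\asymp v$ if also $v\lesssim u$. In particular, such constants never depend on $n$, $Q$, $g$ or the degree of a polynomial.

\begin{definition}
Let $J\le\infty$ be the number of support points of $Q$. For integers $0\le j\le J$, let $P_j$ be the monic polynomial of degree $j$ that minimises $\int P_j^2\,dQ$, and let $h_j$ be the minimum. Define
\begin{equation}\label{delta}
\sigma_j:=\frac{(2j)!}{\sqrt n}\left(\frac4A\right)^{2j},\qquad
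\Delta_n(Q):=\min_{0\le j\le J}\frac{h_j+\sigma_j}{P_j(0)^2}.
\end{equation}
\end{definition}

The $P_j$ are the orthogonal polynomials of $Q$. We have $h_0=1$, $h_1$ is the variance of the hazards, and $h_J=0$ if $J<\infty$. One may read $h_j$ as the heterogeneity that $j$ risk classes leave unexplained, and $\sigma_j$ as the smallest such remainder that the data can detect.

\begin{lemma}\label{poly}
Let $e_l:=(Ab/4)^{2l}/(2l)!$, which is a summable sequence. Under (A1):
\begin{enumerate}[label=(\roman*)]
\item For $1\le j\le J$, the zeros of $P_j$ lie in $\Theta$, $a\le|P_j(0)/P_{j-1}(0)|\le b$ and $h_j\le b^2h_{j-1}$.
\item For $j,l\ge0$ with $j+l\le J$,
\[
\frac{h_{j+l}}{\sigma_{j+l}}\le e_l\frac{h_j}{\sigma_j}\qquad\text{and}\qquad\frac{\sigma_j}{P_j(0)^2}\le e_l\frac{\sigma_{j+l}}{P_{j+l}(0)^2}.
\]
\item If $p$ is a polynomial of degree at most $j<J$, then $p(0)^2\lesssim P_j(0)^2h_j^{-1}\int p^2dQ$.
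\item For $n\ge2$ there is a first index $j=j_n$ with $h_j\le\sigma_j$. It satisfies $j\ge1$ and
\[
\Delta_n(Q)\asymp\frac{\min(h_{j-1},\sigma_j)}{P_j(0)^2}.
\]
Moreover, $\Delta_n(Q)\gtrsim n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The zeros of consecutive orthogonal polynomials lie in the convex hull of the support and interlace (Szeg\H{o}, 1975, Sect.\ 3.3). This gives the first two claims. For the third, compare $P_j$ with the monic polynomial $\theta P_{j-1}(\theta)$.

(ii) Combine (i) with $(2j+2l)!\ge(2j)!(2l)!$.

(iii) By Cauchy--Schwarz, the maximum of $p(0)^2/\int p^2dQ$ over degrees at most $j$ is $S_j:=\sum_{i\le j}P_i(0)^2/h_i$. Multiplying the maximiser for $S_{j-1}$ by $1-\theta/b$ shows that $S_{j-1}\le(1-a/b)^2S_j$. Hence $S_j\lesssim S_j-S_{j-1}=P_j(0)^2/h_j$, where $S_{-1}:=0$.

(iv) The index exists by (ii), or because $h_J=0$. It is positive because $h_0>\sigma_0$. The indices $j-1$ and $j$ in \eqref{delta}, together with (i), give the upper bound. For the lower bound, (iii) with $p=P_i$ yields $h_i/P_i(0)^2\gtrsim h_{j-1}/P_{j-1}(0)^2$ for $i<j$, and (ii) yields $\sigma_i/P_i(0)^2\gtrsim\sigma_j/P_j(0)^2$ for $i\ge j$. The last claim is (ii), started at index $0$.
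\end{proof}

\subsection{Estimator and Confidence Interval}

The construction has three steps. We estimate $\lambda$ on the observable ages, convert the estimate into moments of the hazards, and let the data decide how many moments to use.

The first step removes the birth density by conditioning on the $T_i$. It uses a log-polynomial sieve, as Barron and Sheu (1991) do for densities. Let $w(x):=x(A-x)$, and let $\cP_d$ be the space of polynomials $p$ of degree at most $d$ with $\int_0^Apw=0$. For $d:=\lceil\log^2M\rceil$, let $\hat p$ maximise
\begin{equation}\label{lik}
\ell(p):=\sum_{i=1}^M\left(p(X_i)-\log\int_{T_i}^{T_i+s}e^{p}\right)
\end{equation}
over $\cP_d$, and put
\[
\hat\lambda(x):=e^{\hat p(x)}\sum_{i=1}^M\left(\int_{T_i}^{T_i+s}e^{\hat p}\right)^{-1},\qquad 0\le x\le A.
\]
The next lemma, proved in Appendix \ref{appA}, shows that linear functionals of $\hat\lambda$ lose nothing in order through the growing degree.

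\begin{lemma}\label{pilot}
Under (A1)--(A4) there are a constant $c_0>0$ and an event $\cE$, with $P(\cE)\to1$ uniformly in $(Q,g)$ as $n\to\infty$, such that the following holds. On $\cE$, the maximiser $\hat p$ exists and $M\ge c_0^2n$. For every non-random function $\varphi$ with $\int_0^A\varphi^2/w<\infty$,
\[
E\left[1_{\cE}\left(\int_0^A\varphi\,(\hat\lambda-\lambda)\right)^2\right]\lesssim n\int_0^A\frac{\varphi^2}{w}.
\]
\end{lemma}

For the second step, let $B_j$ be the probability density on $[0,A]$ proportional to $w^{2j+1}$, and let $D_j(\theta):=\int_0^AB_j(x)e^{-\theta x}dx$. Then $e^{-bA}\le D_j\le1$ on $\Theta$. For a polynomial $r(\theta)=\sum_{i\le2j}r_i\theta^i$, integration by parts gives
\begin{equation}\label{mom}
\Lambda_j(r):=\sum_ir_i\int_0^AB_j^{(i)}\lambda=n\int r(\theta)\,\theta D_j(\theta)\,Q(d\theta).
\end{equation}
Define $\hat\Lambda_j(r)$ by replacing $\lambda$ with $\hat\lambda$ in the middle expression.

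Our targets $n$ and $n\bar\theta$ result if, on the right of \eqref{mom}, $r$ is replaced with
\[
H_1(\theta):=\frac1{\theta D_j(\theta)}\qquad\text{and}\qquad H_2(\theta):=\frac1{D_j(\theta)},
\]
respectively. We interpolate these functions with double nodes, as in Gauss quadrature (see Golub and Meurant, 2010). Let $\cQ_j$ be the compact set of monic polynomials of degree $j$ with all zeros in $\Theta$. For $q\in\cQ_j$, let $H_{1,q}$ and $H_{2,q}$ be the Hermite interpolation polynomials of degree less than $2j$ at the zeros of $q^2$. Both are zero if $j=0$. Put
\[
\hat n_q:=\hat\Lambda_j(H_{1,q}),\qquad\hat y_q:=\hat\Lambda_j(H_{2,q}).
\]
The sampling error is controlled for all $q\in\cQ_j$ at once by
\[
\xi_j:=\sum_{i=0}^{2j}\binom{2j+1}{i+1}b^{2j-i}\,\bigl|\hat\Lambda_j(\theta^i)-\Lambda_j(\theta^i)\bigr|.
\]
The following properties are proved in Appendix \ref{appB}.

\begin{lemma}\label{errors}
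Under (A1)--(A4) there is a constant $C_0$, depending only on $\varepsilon$ and $A$, such that for all $j\ge0$ and $q\in\cQ_j$:
\begin{enumerate}[label=(\roman*)]
\item $E[1_{\cE}\xi_j^2]\lesssim(n\sigma_j)^2$,
\item $|\hat\Lambda_j(q^2)-\Lambda_j(q^2)|\le\xi_j$,
\item $|\hat n_q-n|+|\hat y_q-n\bar\theta|\le C_0\,(\Lambda_j(q^2)+\xi_j)/q(0)^2$.
\end{enumerate}
\end{lemma}

By (iii) the bias is bounded in terms of $\Lambda_j(q^2)$, and by (ii) this bound can itself be estimated. That is what allows a valid interval to adapt.

The third step is a stopping rule in the spirit of Lepski (1990). For a constant $\tau\ge1$, put
\[
z_j:=\tau\,(2j)!\,(4/A)^{2j}\sqrt M,\qquad
\hat\jmath:=\min\Bigl\{j\ge0:\min_{q\in\cQ_j}\hat\Lambda_j(q^2)\le z_j\Bigr\}.
\]
Among all $j\le\hat\jmath$ and $q\in\cQ_j$, choose a pair that minimises
\[
W(j,q):=3C_0\,\frac{|\hat\Lambda_j(q^2)|+z_j}{q(0)^2},
\]
and call the minimum $W$. With the chosen $q$, the intervals for $n$ and $\bar\theta$ are
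\[
I_1:=[\hat n_q-W,\hat n_q+W],\qquad
I_2:=\{y/\nu:\ |y-\hat y_q|\le W,\ \nu\in I_1,\ \nu\ge M\}.
\]
If $M\le1$, or if $\hat p$ or $\hat\jmath$ does not exist, take $I_1=[M,\infty)$ and $I_2=\Theta$.

\begin{theorem}\label{upper}
For every $\delta\in(0,1)$ there are $\tau$, $C$ and $n_0$, depending only on $(\delta,\varepsilon,\gamma,G,s)$, such that for all $n\ge n_0$ and all $(Q,g)$ satisfying (A1)--(A4),
\[
P\bigl\{n\in I_1,\ \ \bar\theta\in I_2,\ \ |I_1|\le Cn\Delta_n(Q),\ \ |I_2|\le C\Delta_n(Q)\bigr\}\ge1-\delta .
\]
\end{theorem}

\begin{proof}
Let $\eta_j:=\min_{q\in\cQ_j}\Lambda_j(q^2)$. By \eqref{mom} and Lemma \ref{poly}(i), $\eta_j\asymp nh_j$ for $j\le J$. Put $\underline z_j:=c_0\tau n\sigma_j$, so that $\underline z_j\le z_j\le\tau n\sigma_j$ on $\cE$. Let $j^*\le J$ be the first index with $\eta_j\le\underline z_j/2$. It is non-random, and it exists for the same reason as $j_n$. Consider the event
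\[
\cE':=\cE\cap\bigl\{\xi_j\le\tfrac12\max(\eta_j,\underline z_j)\ \text{for all }j\le j^*\bigr\}.
\]
If $j^*\ge1$, then $\sigma_{j^*-1}/h_{j^*-1}\lesssim1/\tau$. Lemma \ref{poly}(ii) thus gives $n\sigma_j/\eta_j\lesssim e_{j^*-1-j}/\tau$ for $j<j^*$. By Markov's inequality and Lemma \ref{errors}(i),
\[
P(\cE\setminus\cE')\lesssim\sum_{j\le j^*}\frac{(n\sigma_j)^2}{\max(\eta_j,\underline z_j)^2}\lesssim\frac1{\tau^2}\Bigl(1+\sum_{l\ge0}e_l^2\Bigr).
\]
The bound does not grow with $j^*$. Choose $\tau$ and $n_0$ so that $P(\cE')\ge1-\delta$. The rest of the argument takes place on $\cE'$.

\emph{Coverage.} By Lemma \ref{errors}(ii), $\min_q\hat\Lambda_{j^*}(q^2)\le\eta_{j^*}+\xi_{j^*}\le z_{j^*}$, so $\hat\jmath\le j^*$. For $j\le\hat\jmath$ and $q\in\cQ_j$ we therefore have $\xi_j\le(\Lambda_j(q^2)+z_j)/2$. With Lemma \ref{errors}(ii), this implies
\begin{equation}\label{sandwich}
\tfrac13\bigl(\Lambda_j(q^2)+\xi_j\bigr)\le|\hat\Lambda_j(q^2)|+z_j\le\tfrac32\bigl(\Lambda_j(q^2)+z_j\bigr).
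\end{equation}
The left inequality and Lemma \ref{errors}(iii) show that $|\hat n_q-n|\le W$ and $|\hat y_q-n\bar\theta|\le W$ for the chosen $q$. Since $n\ge M$, both intervals cover.

\emph{Length.} The right inequality in \eqref{sandwich}, with $q=P_j$, gives
\begin{equation}\label{length}
W\lesssim n\,\frac{h_j+\tau\sigma_j}{P_j(0)^2}\qquad\text{for all }j\le\hat\jmath .
\end{equation}
Let $j_0$ attain the minimum in \eqref{delta}. If $j_0\le\hat\jmath$, then $W\lesssim\tau n\Delta_n(Q)$ follows directly. Otherwise, the stopping rule gives
\[
\eta_{\hat\jmath}\le z_{\hat\jmath}+\xi_{\hat\jmath}\le z_{\hat\jmath}+\tfrac12(\eta_{\hat\jmath}+z_{\hat\jmath}),
\]
and hence $h_{\hat\jmath}\lesssim\tau\sigma_{\hat\jmath}$. Now \eqref{length} and Lemma \ref{poly}(ii) yield
\[
W\lesssim\frac{\tau n\sigma_{\hat\jmath}}{P_{\hat\jmath}(0)^2}\lesssim\frac{\tau n\sigma_{j_0}}{P_{j_0}(0)^2}\le\tau n\Delta_n(Q).
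\]
Finally, every point $y/\nu$ of $I_2$ satisfies
\[
|y/\nu-\bar\theta|\le\bigl(|y-n\bar\theta|+b|n-\nu|\bigr)/M\lesssim W/n.\qedhere
\]
\end{proof}

In particular, the centre of $I_1$ estimates $n$ with a relative error of order at most $\Delta_n(Q)$. The next theorem shows that the lengths cannot be improved, even if $g$ is known.

\begin{theorem}\label{lower}
For $\delta\in(0,1/3)$ and $\kappa>0$ there are $c>0$ and $n_0$, depending only on $(\delta,\kappa,\varepsilon,\gamma,G,s)$, with the following property. Let $n\ge n_0$, let (A1)--(A4) hold, and let $Q$ be supported in $[a+\kappa,b-\kappa]$. Then there are an integer $n'\ge n/2$ and a distribution $Q'$ on $\Theta$, with mean $\bar\theta'$, such that
\[
|n'-n|\ge cn\Delta_n(Q),\qquad|\bar\theta'-\bar\theta|\ge c\Delta_n(Q),
\]
while the laws of the data under $(n,Q,g)$ and $(n',Q',g)$ are within $\delta$ in total variation.

Consequently, any interval for the latent sample size that has level $1-\delta$ at both parameter values has length at least $cn\Delta_n(Q)$, with probability at least $1-3\delta$ under $(n,Q,g)$. The same holds for the mean hazard, with length $c\Delta_n(Q)$.
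\end{theorem}

\section{Lower Bound}

This section proves Theorem \ref{lower}; the later sections use only its statement. Constants may now also depend on $\kappa$.

The usual way to make two mixtures indistinguishable is to match their first $k$ moments and use a Taylor expansion. On $[0,A]$, this produces the factor $(A/2)^k/k!$, whereas \eqref{delta} requires $(A/4)^k/k!$. We therefore match the two densities at Chebyshev nodes. This calls for two-sided bounds on an interpolation remainder, with constants that do not depend on $k$. Appendix \ref{appC} derives them from an integral over the unitary group.

\begin{lemma}\label{remainder}
For every even $k\ge2$ there are distinct real numbers $x_1=0,x_2,\dots,x_k$ with the following properties. The polynomial $\Omega(x):=\prod_l(x-x_l)$ satisfies $\Omega(2A)>0$ and $\sup_{[0,A]}|\Omega|\lesssim(A/4)^k$. For every monic polynomial $r$ of degree $k$ with all zeros in $\Theta$, there are continuous functions $K_r\asymp1$ on $\Theta\times[0,2A]$ and $L_r\gtrsim1/r(0)$ on $\Theta$ such that
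\begin{align}
\int e^{-\theta x}\,\nu(d\theta)&=\frac{\Omega(x)}{k!}\int r(\theta)K_r(\theta,x)\,\nu(d\theta),\qquad0\le x\le2A,\label{remK}\\
\int\theta^{-1}\,\nu(d\theta)&=\int r(\theta)L_r(\theta)\,\nu(d\theta),\label{remL}
\end{align}
whenever $\nu$ is a finite signed measure on $\Theta$ with $\int e^{-\theta x_l}\nu(d\theta)=0$ for all $l$.
\end{lemma}

We also use the principal representations of a moment vector (Karlin and Studden, 1966, Ch.\ II, Sects.\ 2--3). Given a Chebyshev system of $2j$ functions on $[a,b]$ and a finite positive measure with at least $j$ support points in $(a,b)$, there are two positive measures that give these functions the same integrals as the given measure. One is supported on $j$ points of $(a,b)$. The other is supported on $a$, $b$ and $j-1$ points of $(a,b)$. Exponentials with distinct real exponents form a Chebyshev system.

\begin{proof}[Proof of Theorem \ref{lower}]
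Let $j=j_n$ be as in Lemma \ref{poly}(iv), and put $k:=2j$ and $\beta:=\min(h_{j-1},\sigma_j)$. For a positive measure $\mu'$ on $\Theta$, write
\[
f_{\mu'}(x):=\int e^{-\theta x}d\mu',\qquad N(\mu'):=\int\theta^{-1}d\mu'.
\]
For $\mu(d\theta):=\theta Q(d\theta)$ we have $f_\mu=f$ and $N(\mu)=1$.

\emph{Step 1: two extreme measures.} Since $h_{j-1}>0$, the measure $\mu$ has at least $j$ support points. Take its principal representations $\mu_-$ and $\mu_+$ for the functions $e^{-\theta x_l}$ of Lemma \ref{remainder}. Then $\mu_-$ is supported on the zeros of some $q\in\cQ_j$. The measure $\mu_+$ is supported on the zeros of $r_+:=(\theta-a)(\theta-b)q_+^2$, for some $q_+\in\cQ_{j-1}$.

By \eqref{remK} at $x=2A$, the integral $\int rK_r(\cdot,2A)\,d\nu$ does not depend on $r$. We omit the argument $2A$ in the next two displays. For $\nu=\mu-\mu_-$, comparing $r=q^2$ with $r=P_j^2$ gives
\begin{equation}\label{small}
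\int q^2d\mu\asymp\int q^2K_{q^2}\,d\nu=\int P_j^2K_{P_j^2}\,d\nu\lesssim h_j .
\end{equation}
For $\nu=\mu_+-\mu$, comparing $r=q^2$ with $r=r_+$ gives
\begin{equation}\label{large}
\int q^2d\mu_+\gtrsim\int q^2K_{q^2}\,d\nu=\int|r_+|K_{r_+}\,d\mu\gtrsim\int q_+^2\,dQ\ge h_{j-1}.
\end{equation}
Here we used $r_+\le0$ on $\Theta$, and $|r_+|\ge\kappa^2q_+^2$ on the support of $Q$.

The polynomial $q-P_j$ has degree less than $j$. By orthogonality, \eqref{small} and Lemma \ref{poly}(i),
\[
\int(q-P_j)^2dQ\le\int q^2dQ\lesssim h_{j-1}.
\]
Lemma \ref{poly}(iii) and (i) therefore give
\begin{equation}\label{qzero}
|q(0)|\lesssim|P_j(0)|+|P_{j-1}(0)|\lesssim|P_j(0)| .
\end{equation}

\emph{Step 2: close densities, distant sizes.} By \eqref{large}, some convex combination $\mu_*$ of $\mu_-$ and $\mu_+$ has $\int q^2d\mu_*\asymp\beta$. Recall that $h_j\le\sigma_j$. For both $\mu'=\mu_-$ and $\mu'=\mu_*$, equation \eqref{remK} with $r=q^2$ and \eqref{small} yield
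\begin{equation}\label{close}
\sup_{[0,A]}|f_{\mu'}-f|\lesssim\frac{(A/4)^{2j}}{(2j)!}\,(h_j+\beta)\le\frac2{\sqrt n}.
\end{equation}
On the other hand, \eqref{remL}, \eqref{qzero} and Lemma \ref{poly}(iv) give
\[
N(\mu_*)-N(\mu_-)=\int q^2L_{q^2}\,d\mu_*\gtrsim\frac{\beta}{P_j(0)^2}\asymp\Delta_n(Q).
\]
Hence one of the two measures, from now on called $\mu'$, satisfies $|N(\mu')-1|\gtrsim\Delta_n(Q)$. Because $x_1=0$, its total mass is $\mu(\Theta)=\bar\theta$. In particular, $N(\mu')\le b/a$.

\emph{Step 3: the alternative.} Fix a small $u_0\in(0,1/2]$ and let $\mu'':=(1-u)\mu+u\mu'$. Since $n\Delta_n(Q)\gtrsim\sqrt n$, for large $n$ we can choose $u\in[u_0/2,u_0]$ so that $n':=nN(\mu'')$ is an integer. Put $Q'(d\theta):=\theta^{-1}\mu''(d\theta)/N(\mu'')$. Then
\[
n'\ge n/2,\qquad u_0\Delta_n(Q)\lesssim|n'/n-1|\lesssim u_0,\qquad\bar\theta'=\bar\theta\,n/n'.
\]
This gives both separations in the theorem.

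Let $f_1$ and $\alpha_1$ be the duration density and the selection probability under $(Q',g)$. As $n'f_1=nf_{\mu''}$, inequality \eqref{close} gives
\[
\sup_{[0,A]}|n'f_1-nf|\lesssim u_0\sqrt n,\qquad|n'\alpha_1-n\alpha|\lesssim u_0\sqrt n,\qquad|\alpha_1-\alpha|\lesssim u_0 .
\]
Thus the means of the two Binomial laws of $M$ differ by $O(u_0)$ standard deviations, and their variances have ratio $1+O(u_0)$. The local limit theorem holds uniformly for success probabilities in a compact subset of $(0,1)$. It shows that the two laws are within $O(u_0)+o(1)$ in total variation.

Given $M=m\le n$, the two densities of a single observation have ratio $1+O(u_0/\sqrt n)$. The squared Hellinger distance of their $m$-fold products is therefore $O(u_0^2)$, and the total variation distance is $O(u_0)$. For small $u_0$ and large $n_0$, the two contributions add up to at most $\delta$.

Finally, under $(n,Q,g)$, an interval as in the theorem misses $n$ with probability at most $\delta$, and misses $n'$ with probability at most $2\delta$. The same applies to $\bar\theta$ and $\bar\theta'$.
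\end{proof}

\section{Rates of Convergence}

We now evaluate \eqref{delta}.

\begin{corollary}\label{rates}
Under (A1), as $n\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item If $Q$ has the finitely many support points $\theta_1,\dots,\theta_J$, then
\[
\sqrt n\,\Delta_n(Q)\to\frac{(2J)!\,(4/A)^{2J}}{(\theta_1\cdots\theta_J)^2}.
\]
If $Q$ has infinite support, then $\sqrt n\,\Delta_n(Q)\to\infty$.
\item For every $\rho\in(0,1/2)$ there is a $Q$ with support in the interior of $\Theta$ and $\Delta_n(Q)=n^{-\rho+o(1)}$.
\item If $Q$ has support $[a',b']$ and a density that is positive almost everywhere on it, then
\[
\Delta_n(Q)=\exp\left\{-\Bigl(\artanh\sqrt{a'/b'}+o(1)\Bigr)\frac{\log n}{\log\log n}\right\}.
\]
\item $\displaystyle\sup_Q\Delta_n(Q)=\exp\left\{-(\artanh\varepsilon+o(1))\frac{\log n}{\log\log n}\right\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For each fixed $j<J$ we have $\sqrt n\,h_j\to\infty$. If $J<\infty$, only the index $J$ remains. If $J=\infty$, use in addition that $\sqrt n\,\sigma_j/P_j(0)^2\ge1/e_j$, which tends to infinity with $j$.

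(ii) Choose $v>0$ with $\rho=v/(2+2v)$. Let $Q$ be the spectral measure of the Jacobi matrix with diagonal entries $1$ and off-diagonal entries $cj^{-v}$, $j\ge1$. Its support lies in $[1-2c,1+2c]$, which is interior to $\Theta$ for small $c>0$, and $h_j=c^{2j}(j!)^{-2v}$. Since
\[
\log\sigma_j=2j\log j+O(j)-\tfrac12\log n,
\]
we get $j_n\log j_n\sim\log n/(4+4v)$. By Lemma \ref{poly}(i) and (iv), for any $Q$,
\begin{equation}\label{between}
h_j/P_j(0)^2\lesssim\Delta_n(Q)\lesssim h_{j-1}/P_j(0)^2\qquad\text{at }j=j_n .
\end{equation}
Hence $\log\Delta_n(Q)=-2vj_n\log j_n+O(j_n)\sim-\rho\log n$.

(iii) By the Erd\H{o}s--Tur\'an theorem (see Stahl and Totik, 1992, Chs.\ 3--4), such a $Q$ satisfies
\[
h_j^{1/(2j)}\to\frac{b'-a'}4,\qquad|P_j(0)|^{1/j}\to\frac{(\sqrt{a'}+\sqrt{b'})^2}4 .
\]
Thus $j_n\sim\log n/(4\log\log n)$, and \eqref{between} gives $\log\Delta_n(Q)\sim-4j_n\artanh\sqrt{a'/b'}$.

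(iv) The lower bound is (iii) with $[a',b']=\Theta$. For the upper bound, fix $\zeta\in(0,1)$ and put $j:=\lfloor(1-\zeta)\log n/(4\log\log n)\rfloor$. Uniformly in $Q$ and $i\le\min(j,J)$,
\[
\sigma_i/P_i(0)^2\le\sigma_i/a^{2i}\le n^{-\zeta/2+o(1)},
\]
which is negligible. If $J\le j$, use the index $J$ in \eqref{delta}. Otherwise apply Lemma \ref{poly}(iii) to the Chebyshev polynomial of degree $j$ for $\Theta$. This gives $h_j/P_j(0)^2\lesssim\exp(-4j\artanh\varepsilon)$. Now let $\zeta\to0$.
\end{proof}

By (iv), the relative lengths in Theorem \ref{upper} tend to zero uniformly over the model. By (iii) and Theorem \ref{lower}, with $[a',b']$ increasing to $\Theta$, no uniformly valid procedure improves the constant $\artanh\varepsilon$.

\section{Three Empirical Applications}

To indicate the magnitudes involved, we use the published summaries of the three applications of Wei{\ss}bach and Wied (2022). Table \ref{tab} evaluates the expression from Corollary \ref{rates}(i) for $J$ risk classes whose hazards have geometric mean equal to their estimate $\hat\theta$. The observed size $m$ replaces $n$, which is of the same order. Our theorems leave constant factors open, so the entries are rough indications and are not standard errors.

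\begin{table}[ht]\centering
\caption{Values of $(2J)!\,\{4/(A\hat\theta)\}^{2J}/\sqrt m$}\label{tab}
\begin{tabular}{lccc}\hline\hline
 & insolvency & divorce & dementia\\\hline
$A=G+s$ (years) & 27 & 26 & 64\\
$m$ & 55,279 & 327 & 35,929\\
$\hat\theta$ & 0.08 & 0.066 & 0.0055\\\hline
$J=1$ & 0.03 & 0.6 & 1.4\\
$J=2$ & 1.2 & 39 & 2,100\\\hline\hline
\end{tabular}
\end{table}

A second risk class multiplies the expression by about 40, 65 and 1,550, respectively. The factor is governed by $A\hat\theta$, the observable age range measured in mean lifetimes. It is largest for dementia, where that range is shortest.

\section{Discussion}

The Uniform and the Exponential assumption play different roles. For fixed $G$ and $s$, and $Q$ supported in the interior of $\Theta$, knowledge of the birth density improves the attainable length by at most a constant factor. Homogeneity of the hazards need not be assumed either: if it holds, the intervals have the parametric order by themselves. If the hazards instead have a positive density on an interior interval, no uniformly valid procedure achieves any power of $n$. The finding that truncation costs only a bounded factor in the standard error thus extends, for $\bar\theta$, to finitely many risk classes and no further.

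A positive lower bound for the hazards is indispensable. Without it, one could add arbitrarily many units whose hazard is so small that, with probability near one, none of them is recorded. This is the obstruction known from Mao and Lindsay (2007). Our proofs also use the upper bound, so Gamma-distributed hazards are covered only after restriction to $\Theta$. Independence of birthdate and duration remains an assumption, as does the constancy of each unit's hazard.

Finally, the constants in our proofs grow quickly with $A/\varepsilon$, and we have neither optimised them nor studied the intervals by simulation. Calibrating $\tau$ and $C_0$ for moderate samples is a separate task.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barron, A.\,R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. \emph{Ann. Statist.} 19, 1347--1369.
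\item Berchenko, Y. (2026). Nuisance structure and the detection boundary for population size: how profiling can change a rate, not only a constant. arXiv:2611.04453.
\item Blumenthal, S. and Marcus, R. (1975). Estimating population size with exponential failure. \emph{J. Amer. Statist. Assoc.} 70, 913--922.
\item Brown, H.\,J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. \emph{SIAM J. Math. Anal.} 56.
\item Cai, T.\,T., Low, M.\,G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41, 722--750.
\item de U\~na-\'Alvarez, J. and Van Keilegom, I. (2021). Efron--Petrosian integrals for doubly truncated data with covariates: an asymptotic analysis. \emph{Bernoulli} 27, 249--273.
\item DeVore, R.\,A. and Lorentz, G.\,G. (1993). \emph{Constructive Approximation}. Springer.
\item Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. \emph{J. Amer. Statist. Assoc.} 94, 824--834.
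\item Golub, G.\,H. and Meurant, G. (2010). \emph{Matrices, Moments and Quadrature with Applications}. Princeton University Press.
\item Gross, K.\,I. and Richards, D.\,St.\,P. (1989). Total positivity, spherical series, and hypergeometric functions of matrix argument. \emph{J. Approx. Theory} 59, 224--246.
\item Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.} 79, 87--120.
\item Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. \emph{Ann. Math. Statist.} 30, 521--548.
\item Heckman, J. and Singer, B. (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. \emph{Econometrica} 52, 271--320.
\item Itzykson, C. and Zuber, J.-B. (1980). The planar approximation. II. \emph{J. Math. Phys.} 21, 411--421.
\item Jewell, N.\,P. (1982). Mixtures of exponential distributions. \emph{Ann. Statist.} 10, 479--484.
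\item Karlin, S. and Studden, W.\,J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\item Lepski, O.\,V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Low, M.\,G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Mao, C.\,X. and Lindsay, B.\,G. (2007). Estimating the number of classes. \emph{Ann. Statist.} 35, 917--930.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Sanathanan, L. (1977). Estimating the size of a truncated sample. \emph{J. Amer. Statist. Assoc.} 72, 669--672.
\item Sieg, F., Toparkus, A.-M. and Wei{\ss}bach, R. (2025). Censored lifespans in a double-truncated sample: maximum likelihood inference for the exponential distribution. arXiv:2504.16623.
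\item Stahl, H. and Totik, V. (1992). \emph{General Orthogonal Polynomials}. Cambridge University Press.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Toparkus, A.-M. and Wei{\ss}bach, R. (2025). Testing truncation dependence: the Gumbel--Barnett copula. \emph{J. Statist. Plann. Inference} 234, 106194.
\item Vaupel, J.\,W., Manton, K.\,G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} 16, 439--454.
\item Wei{\ss}bach, R. and D\"orre, A. (2022). Retrospective sampling of survival data based on a Poisson birth process: conditional maximum likelihood. \emph{Statistics} 56, 844--866.
\item Wei{\ss}bach, R. and Wied, D. (2022). Truncating the exponential with a uniform distribution. \emph{Statist. Papers} 63, 1247--1270.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
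\end{list}}

\appendix

\section{Proof of Lemma \ref{pilot}}\label{appA}

All bounds below are uniform in $(Q,g)$. We take $n$ large; for the remaining $n$, let $\cE$ be empty. Write $\|p\|^2:=\int_0^Ap^2w$ and $d_n:=\lceil\log^2n\rceil\ge d$.

\emph{Polynomials.} We use two classical facts (see DeVore and Lorentz, 1993). By Markov's inequality $\|p'\|_\infty\le2d_n^2\|p\|_\infty/A$, every $p\in\cP_{d_n}$ satisfies $|p|\ge\|p\|_\infty/2$ on an interval of length $A/(4d_n^2)$. Hence
\begin{equation}\label{nik}
\|p\|_\infty\lesssim d_n^2\|p\| .
\end{equation}
On the rectangle $-1\le\operatorname{Re}z\le A+1$, $|\operatorname{Im}z|\le1/b$, we have $|f(z)|\le be^b$ and $\operatorname{Re}f(z)\ge ae^{-b(A+1)}\cos1$. So $\log f$ is analytic and uniformly bounded there. By Bernstein's theorem, polynomials of degree $d$ approximate it on $[0,A]$ within $Ce^{-cd}$. When $M\ge c_0^2n$, there is thus a $p_0\in\cP_d$ that differs from $\log f$, up to an additive constant, by at most $n^{-2}$.

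\emph{Information.} Under the true distribution, define
\begin{align*}
S(p)&:=\sum_{i=1}^M\bigl\{p(X_i)-E[p(X_i)\mid T_i]\bigr\},\\
\cI(p,u)&:=\sum_{i=1}^M\operatorname{Cov}\bigl(p(X_i),u(X_i)\mid T_i\bigr).
\end{align*}
Given $(M,T_1,\dots,T_M)$, the score $S$ is centred with covariance $\cI$.

Fix $p\in\cP_{d_n}$. Let $\bar p_t$ be its average over $[t,t+s]$, and put $V_t:=\int_t^{t+s}(p-\bar p_t)^2$ and $V:=\int_0^GV_t\,dt$. As $f$ and $g$ are bounded below, $E\,\cI(p,p)\gtrsim nV$.

If $|t-t'|\le s/2$, integration over the overlap of the two windows shows $(\bar p_t-\bar p_{t'})^2\lesssim V_t+V_{t'}$. Cut $[0,G]$ into $\lceil4G/s\rceil$ equal pieces, and choose in each a point $t_l$ with $V_{t_l}\lesssim V$. Passing along these points gives $(\bar p_t-\bar p_{t_1})^2\lesssim V_t+V$ for all $t$. The set of $t\in[0,G]$ with $x\in[t,t+s]$ has length $\min(x,s,G,A-x)\gtrsim w(x)$. Since $\int pw=0$,
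\[
\|p\|^2\le\int_0^A(p-\bar p_{t_1})^2w\lesssim\int_0^G\bigl\{V_t+s(\bar p_t-\bar p_{t_1})^2\bigr\}dt\lesssim V .
\]
Therefore $E\,\cI(p,p)\gtrsim n\|p\|^2$.

In an orthonormal basis of $\cP_{d_n}$, each entry of $\cI$ is a sum over the $n$ latent units of i.i.d.\ terms, which are $O(d_n^4)$ by \eqref{nik}. The Frobenius norm of $\cI-E\,\cI$ is thus $O_P(d_n^5\sqrt n)=o_P(n)$. For suitable $c_0,c_1>0$, the event
\[
\cE_1:=\bigl\{M\ge c_0^2n,\ \ \cI(p,p)\ge c_1n\|p\|^2\text{ for all }p\in\cP_{d_n}\bigr\}
\]
has probability tending to one. It depends only on $(M,T_1,\dots,T_M)$. The squared norm of $S$ as a functional on $\cP_{d_n}$ has expectation $O(nd_n^5)$. Hence the probability of
\[
\cE:=\cE_1\cap\bigl\{|S(p)|\le n^{0.55}\|p\|\text{ for all }p\in\cP_{d_n}\bigr\}
\]
also tends to one.

\emph{Expansion.} On $\cE$, for $p,u\in\cP_d$ with $\|u\|_\infty\le1$, the derivative of \eqref{lik} at $p_0+u$ in direction $p$ is
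\begin{equation}\label{score}
S(p)-\cI(u,p)+O\bigl(n\|p\|_\infty(\|u\|_\infty^2+n^{-2})\bigr).
\end{equation}
For $p=u$ and $\|u\|=n^{-0.4}$, this is at most $n^{0.15}-c_1n^{0.2}+O(d_n^6n^{-0.2})<0$. As $\ell$ is strictly concave on $\cP_d$, the maximiser $\hat p=p_0+\hat u$ exists and $\|\hat u\|<n^{-0.4}$.

On $\cE_1$, define $U\in\cP_d$ by $\cI(U,p)=S(p)$ for all $p\in\cP_d$. On $\cE$, the expression \eqref{score} vanishes at $u=\hat u$. Taking $p=\hat u-U$ and using \eqref{nik} gives $\|\hat u-U\|_\infty\lesssim d_n^8n^{-0.8}$. Also $\|\hat u\|_\infty^2\lesssim d_n^4n^{-0.8}$. Up to a constant factor, which cancels in $\hat\lambda$, we obtain on $\cE$
\begin{equation}\label{linear}
e^{\hat p}=f\cdot\bigl(1+U+O(n^{-1/2})\bigr)\quad\text{uniformly on }[0,A],\qquad\|U\|_\infty^2\le n^{-1/2}.
\end{equation}

Let $\psi$ be a function that may depend on $(M,T_1,\dots,T_M)$. On $\cE_1$, choose $p_\psi\in\cP_d$ with $\cI(p_\psi,p)=\int\psi p$ for all $p\in\cP_d$. Then $\int\psi U=S(p_\psi)$. Cauchy--Schwarz and the definition of $\cE_1$ give
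\begin{equation}\label{white}
E\left[\Bigl(\int\psi U\Bigr)^2\,\Big|\,M,T_1,\dots,T_M\right]=\cI(p_\psi,p_\psi)\le\frac1{c_1n}\int\frac{\psi^2}w\qquad\text{on }\cE_1 .
\end{equation}

\emph{Scale.} By \eqref{linear}, the sum in the definition of $\hat\lambda$ equals, on $\cE$,
\[
\sum_{i=1}^M\frac1{\alpha(T_i)}-\int\psi_0U+O(\sqrt n),\qquad
\psi_0(x):=f(x)\sum_{i=1}^M\frac{1_{[T_i,T_i+s]}(x)}{\alpha(T_i)^2}.
\]
The first term is a sum over the latent units of bounded i.i.d.\ variables with mean one. The value $\psi_0(x)$ is at most a constant times the number of latent units with $\widetilde T\in[x-s,x]$. This number is at most $n$ and, as $g$ is bounded, has expectation $\lesssim nw(x)$. Hence $E\int\psi_0^2/w\lesssim n^2$. By \eqref{white}, the sum equals $n(1+Z)$ with $E[1_{\cE}Z^2]\lesssim1/n$.

Thus, on $\cE$,
\[
\hat\lambda-\lambda=nf\cdot\bigl\{U+O(|Z|+n^{-1/2})\bigr\}
\]
uniformly on $[0,A]$. Apply \eqref{white} with $\psi=\varphi f$ to the first term, and $(\int|\varphi|)^2\lesssim\int\varphi^2/w$ to the second. \qed

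\section{Proof of Lemma \ref{errors}}\label{appB}

Write $k=2j$.

For (i): Let $N:=k+1$ and $Z_N:=\int_{-1}^1(1-y^2)^Ndy\asymp N^{-1/2}$. The substitution $y=2x/A-1$ turns $B_j$ into the density $B(y):=(1-y^2)^N/Z_N$. For $i\le k$,
\[
\frac{d^i}{dy^i}(1-y^2)^N=(1-y^2)^{N-i}R_i(y),
\]
where $R_i$ is a polynomial of degree $i$ with leading coefficient $(-1)^i(2N)!/(2N-i)!$. Since $N-i\ge1$, integrating by parts $i$ times gives
\[
\int_{-1}^1\frac{(B^{(i)})^2}{1-y^2}\le\int_{-1}^1\frac{(B^{(i)})^2}{(1-y^2)^{N-i}}=\frac1{Z_N}\int_{-1}^1R_iB^{(i)}=\frac{i!\,(2N)!}{(2N-i)!\,Z_N}=:v_i^2 .
\]
By Stirling's formula, $v_k^2\le4(2k)!/Z_N\lesssim4^k(k!)^2$. For $1\le i\le k$, we have $v_i^2/v_{i-1}^2=i(2k+3-i)\ge(i+1)^2$. Thus $v_i\le v_k(i+1)!/(k+1)!$. Minkowski's inequality and Lemma \ref{pilot} now yield
\begin{align*}
\bigl(E[1_{\cE}\xi_j^2]\bigr)^{1/2}&\lesssim\sqrt n\sum_{i=0}^k\binom{k+1}{i+1}b^{k-i}\Bigl(\frac2A\Bigr)^iv_i\\
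&\lesssim\sqrt n\,k!\Bigl(\frac4A\Bigr)^k\sum_{i=0}^k\frac{(Ab/2)^{k-i}}{(k-i)!}\lesssim n\sigma_j .
\end{align*}

For (ii): The coefficient of $\theta^i$ in $q^2$ has modulus at most $\binom kib^{k-i}\le\binom{k+1}{i+1}b^{k-i}$.

For (iii): We first show that the divided differences of $H\in\{H_1,H_2\}$ satisfy
\begin{equation}\label{divdiff}
|H[t_1,\dots,t_l]|\le\frac{C}{t_1\cdots t_l}\qquad(t_i\in\Theta,\ 1\le l\le k+1),
\end{equation}
with $C$ depending only on $\varepsilon$ and $A$.

As $j\to\infty$, the density $B_j$ concentrates at $A/2$, so $D_j(z)\to e^{-zA/2}$ uniformly on the disc $|z|\le3b$. Also $D_j(0)=1$. For $j$ beyond some $j_1$, the functions $H_1(z)-1/z$ and $H_2(z)$ are therefore analytic and uniformly bounded on this disc. By Cauchy's formula, their divided differences at $l$ points of $\Theta$ are $O((2b)^{-l})$. The divided difference of $1/z$ is $(-1)^{l-1}/(t_1\cdots t_l)$. This proves \eqref{divdiff} for $j>j_1$. For $j\le j_1$, only finitely many derivatives of finitely many smooth functions on $\Theta$ are involved, and \eqref{divdiff} holds after enlarging $C$.

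Now let $t_1,\dots,t_k$ be the zeros of $q^2$, and let $H_q$ be the interpolation polynomial of $H$. Newton's formula reads
\begin{align*}
H_q(\theta)&=\sum_{l=0}^{k-1}H[t_1,\dots,t_{l+1}]\prod_{i=1}^l(\theta-t_i),\\
H(\theta)-H_q(\theta)&=H[t_1,\dots,t_k,\theta]\,q(\theta)^2 .
\end{align*}
By the second identity, \eqref{divdiff} and \eqref{mom}, the value $\Lambda_j(H_q)$ differs from its target, $n$ or $n\bar\theta$, by at most $C\Lambda_j(q^2)/(a\,q(0)^2)$. By the first identity, the coefficient of $\theta^i$ in $H_q$ has modulus at most
\[
\sum_{l=i}^{k-1}\frac{Cb^{k-l-1}}{q(0)^2}\binom lib^{l-i}=\frac{C}{b\,q(0)^2}\binom k{i+1}b^{k-i}.
\]
Hence $|\hat\Lambda_j(H_q)-\Lambda_j(H_q)|\le C\xi_j/(b\,q(0)^2)$, and we may take $C_0=2C/a$. \qed

\section{Proof of Lemma \ref{remainder}}\label{appC}

For $t,x\in\mathbb R^N$ and a Haar-distributed unitary $N\times N$ matrix $U$, put
\[
\Phi_N(t,x):=E\exp\{-\tr(\diag(t)\,U\diag(x)\,U^*)\}.
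\]
The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
\begin{equation}\label{hciz}
\det\bigl(e^{-t_ix_l}\bigr)_{i,l\le N}=\frac{(-1)^{N(N-1)/2}}{1!\,2!\cdots(N-1)!}\prod_{i<l}(t_l-t_i)(x_l-x_i)\;\Phi_N(t,x).
\end{equation}
Gross and Richards (1989) use it to study total positivity. We use it to compare two consecutive determinants.

\emph{The identity.} For now, let $x_1,\dots,x_k$ be any distinct points of $[-A,A]$, so that $\Omega(2A)>0$. Let $t_1,\dots,t_k$ be the zeros of $r$. For $\theta\in\Theta$ and all $x\ge0$, define
\[
K_r(\theta,x):=\frac{\Phi_{k+1}\bigl((t_1,\dots,t_k,\theta),(x_1,\dots,x_k,x)\bigr)}{\Phi_k\bigl((t_1,\dots,t_k),(x_1,\dots,x_k)\bigr)}.
\]
Suppose first that the $t_i$ are distinct. By \eqref{hciz}, and because $k$ is even, the ratio of the two corresponding determinants is $r(\theta)\Omega(x)K_r(\theta,x)/k!$. By expansion along the last row, the same ratio is $e^{-\theta x}$ plus a linear combination of the $e^{-\theta x_l}$, with coefficients free of $\theta$. Integration with respect to $\nu$ gives \eqref{remK} for all $x\ge0$. Repeated zeros follow by continuity.

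\emph{The size of $K_r$.} Let $T:=\diag(t_1,\dots,t_k,\theta)$ and $X:=\diag(x_1,\dots,x_k)$. Let $v$ be uniform on the unit sphere of $\mathbb C^{k+1}$. Let $R_v$ be a unitary matrix that maps the last basis vector to $v$ and is the identity on the orthogonal complement of these two vectors. If $V$ is an independent Haar matrix of size $k$, then $U=R_v(V\oplus1)$ is Haar of size $k+1$. The trace in $\Phi_{k+1}$ becomes
\[
x\,v^*Tv+\tr\bigl(R_v^*TR_v\,(VXV^*\oplus0)\bigr).
\]
As $R_v-I$ has rank at most two, $R_v^*TR_v-T$ has rank at most four. Its operator norm is at most $b$. Replacing $R_v^*TR_v$ with $T$ therefore changes the trace by at most $4bA$, and it turns the second term into the trace in $\Phi_k$. By independence,
\begin{equation}\label{Kbound}
e^{-4bA}\le\frac{K_r(\theta,x)}{E\,e^{-x\,v^*Tv}}\le e^{4bA}\qquad\text{for all }x\ge0 .
\end{equation}
Since $a\le v^*Tv\le b$, we have $K_r\asymp1$ on $\Theta\times[0,2A]$, and $K_r\lesssim e^{-ax}$ for all $x\ge0$.

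\emph{The function $L_r$.} Integrating \eqref{remK} over $x\ge0$ gives \eqref{remL} with
\[
L_r(\theta):=\int_0^\infty\frac{\Omega(x)}{k!}K_r(\theta,x)\,dx .
\]
The vector $(|v_i|^2)_i$ is uniform on the simplex. Splitting a point of $[0,\infty)^{k+1}$ into its coordinate sum and a point of the simplex shows, with $t_{k+1}:=\theta$, that
\[
\int_0^\infty\frac{y^k}{k!}\,E\,e^{-y\,v^*Tv}\,dy=\int_{[0,\infty)^{k+1}}e^{-\sum_it_iu_i}\,du=\frac1{\theta\,r(0)} .
\]
For $x\ge A$ we have $\Omega(x)\ge(x-A)^k$. By \eqref{Kbound}, the range $x\ge A$ thus contributes at least $e^{-5bA}/(b\,r(0))$ to $L_r(\theta)$.

\emph{The nodes.} For large $k$, take $x_1=0$ together with the zeros of the Chebyshev polynomial of degree $k-1$ for $[0,A]$. Then
\[
\sup_{[0,A]}|\Omega|\le2A(A/4)^{k-1}=8(A/4)^k .
\]
The range $[0,A]$ contributes $O((A/4)^k/k!)$ to $L_r$. Because $r(0)\le b^k$, this is less than half of $e^{-5bA}/(b\,r(0))$ for all $k\ge k_0$, where $k_0$ depends only on $\varepsilon$ and $A$.

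For $k<k_0$, take distinct nodes in $[-A,0]$ with $x_1=0$. Then $\Omega\ge0$ on $[0,A]$, so this range contributes a non-negative amount, and $\sup_{[0,A]}\Omega\le(2A)^k\le8^{k_0}(A/4)^k$. In both cases $L_r\gtrsim1/r(0)$. \qed

\end{document}
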